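# Sequential Kolmogorov–Smirnov tests with overdispersed counts: sharp tail bounds in the negative binomial model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the false-alarm guarantee of the windowed Kolmogorov–Smirnov test when channel counts are independent negative binomial variables with a known, common variance-to-mean ratio $\phi>1$. Dividing the statistic by $\sqrt\phi$ restores its limiting distribution. We show that it restores the finite-sample tail bound $2e^{-2c^2}$, for all spectra, count rates and thresholds, if and only if $\phi\le\phi^*\approx1.255$. For every $\phi$, the unscaled statistic has tail at most $2e^{-\kappa c^2}$, where $\kappa=\min\{2/\phi,\log(\phi/(\phi-1))\}$, and no larger exponent holds uniformly. We then give a slightly modified statistic that obeys the original bound for every $\phi$ and does not use the count rate. The main tool is a Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant, for Dirichlet-multinomial counts.

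Key words: sequential testing, Kolmogorov–Smirnov test, overdispersion, Pólya urn

## 1 Introduction

### 1.1 False alarms from overdispersed detectors

A radiation detector sorts photons into energy channels, and a nearby source changes the proportions that fall in each. Madrid Padilla, Athey, Reinhart and Scott (2016) monitor these proportions with Kolmogorov–Smirnov (KS) statistics over backward-looking windows. With Poisson counts, each statistic exceeds $c$ with null probability at most $2e^{-2c^2}$. This bound involves neither the background spectrum nor the sensitivity of the device, so one threshold serves every detector.

Those authors close by observing that real counts can be overdispersed, and that their guarantees would then need adjusting. They suggest that the statistic extends easily to constant overdispersion, but give no bound. If the variance is $\phi$ times the mean, the natural extension divides the statistic by $\sqrt\phi$. Does the guarantee survive this rescaling?

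We answer the question for independent negative binomial counts with known $\phi$. There are three findings.

1. The rescaled statistic keeps the guarantee for all spectra, sensitivities and thresholds exactly when $\phi\le\phi^*\approx1.255$. For larger $\phi$ the exponent itself is wrong, and we find the correct one (Theorem 2).
2. A small change to the statistic restores the original bound for every $\phi$. It needs no knowledge of the sensitivity, and its relative size vanishes for small discrepancies (Theorem 3).
3. Given the total count, Massart's inequality holds with the sample size divided by the exact variance inflation factor. No restriction on the parameters is needed (Theorem 1).

### 1.2 Two routes to a false alarm

The transition at $\phi^*$ has a simple explanation. Many small fluctuations can push the unscaled statistic up to $c$, with probability roughly $e^{-2c^2/\phi}$. So can a single burst of about $c^2$ counts near one end of the spectrum, with probability roughly $(1-1/\phi)^{c^2}$. The two exponents agree at the unique root $\phi^*$ of
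$$\phi\log\frac{\phi}{\phi-1}=2 .$$
The work lies in showing that no intermediate route is cheaper, and that no constant factor is lost at any count rate.

### 1.3 Outline

Section 2 gives the model and reviews earlier work. Section 3 defines the stopping rules and states their properties. Section 4 contains three examples, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Background on overdispersed spectra

### 2.1 The assumed model

Fix $\phi>1$ and put
$$p=1-\frac1\phi,\qquad \theta=\log\frac1p,\qquad \kappa=\min\Big\{\frac2\phi,\ \theta\Big\}.$$
The product $\phi\theta$ decreases from $\infty$ to $1$ as $\phi$ grows, so $\kappa=2/\phi$ exactly when $\phi\le\phi^*$.

Write $(a)_s=\Gamma(a+s)/\Gamma(a)$. The law $\mathrm{NB}(a,p)$ gives mass $(a)_k\,p^k(1-p)^a/k!$ to $k=0,1,\dots$. Its mean is $a(\phi-1)$, and its variance is $\phi$ times its mean. We assume that the counts at times $t\ge1$ in channels $j=1,\dots,D$ are independent, with
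$$x_{t,j}\sim \mathrm{NB}\Big(\frac{\mu_t\,w_{t,j}}{\phi-1},\,p\Big).\tag{1}$$
The rates $\mu_t>0$ are arbitrary and unknown. The probability vector $w_t$ has a known distribution function $F_0$ up to an unknown changepoint $v$, and an unknown one $F_c$ afterwards. The Poisson model is the limit $\phi\downarrow1$.

Consider a window $s,\dots,t$ on which the spectrum is a fixed vector $w$. Its channel totals are independent, with
$$X_j\sim\mathrm{NB}(\alpha w_j,p),\qquad \alpha=\frac{\mu_s+\dots+\mu_t}{\phi-1}.\tag{2}$$
Their sum $N$ is $\mathrm{NB}(\alpha,p)$. Given $N=n$, the vector $X$ is Dirichlet-multinomial with parameters $\alpha w_1,\dots,\alpha w_D$. This is the law of the colour counts in $n$ draws from a Pólya urn. Its covariance is $(n+\alpha)/(\alpha+1)$ times the multinomial covariance.

### 2.2 Connections with previous work

**Tests for spectra.** Chan et al. (2014) use a retrospective KS test under constant overdispersion, and estimate the dispersion from background data. The finite-sample sequential guarantees of Madrid Padilla et al. (2016) cover Poisson counts. Our Corollary 4 follows their argument for passing from one window to a stopping rule.

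**Uniform tail bounds.** Massart (1990) found the best constant in the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) for i.i.d. samples. Reeve (2024) proved the one-sided version at all levels, using a reverse martingale and a minimax argument. We borrow that plan, with a different martingale.

The closest result we know for Pólya urns is due to Gazin, Blanchard and Roquain (2024). They treat the urn with one initial ball of each colour. Theorem 1 covers every urn, and in their case it increases the exponent and removes a prefactor (Section 4.2). Doumas and Spektor (2026) give maximal inequalities for sums of negative binomial variables centred at their means. In our problem the means are unknown, and both the centring and the scale are random.

**Pointwise bounds.** Two further ideas come from earlier work. Philips and Nelson (1995) showed that moment bounds dominate Chernoff bounds, and we use an analogue for rising factorials. Marchal and Arbel (2017) proved sub-Gaussian bounds for the beta law through a differential equation for its moment generating function. We take the same approach to the beta-binomial law.

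## 3 Stopping rules for overdispersed counts

### 3.1 The KS statistic and a rescaled variant

For a window as in (2), let $F(j)=w_1+\dots+w_j$ and $\hat F(j)=(X_1+\dots+X_j)/N$. Define
$$K^+=\max_j\{\hat F(j)-F(j)\},\qquad K=\max_j|\hat F(j)-F(j)|,\qquad \Delta=\sqrt N\,K,$$
with all three equal to zero if $N=0$. By the central limit theorem, as $\alpha\to\infty$,
$$\Delta/\sqrt\phi\ \Rightarrow\ \max_j|\mathbb B(F(j))|,\tag{3}$$
where $\mathbb B$ is a Brownian bridge. We call $\Delta/\sqrt\phi$ the rescaled statistic.

### 3.2 The proposed test

A single burst of $N$ counts has probability about $e^{-\theta N}$. The evidence credited to each count should therefore never exceed $\theta$. This suggests the statistic
$$\widetilde\Delta=\sqrt N\,\rho(K),\qquad \rho(\epsilon)^2=\frac\theta2\Big\{1-\exp\Big(-\frac{2\epsilon^2}{\phi\theta}\Big)\Big\}.$$
Since $u(1-u/2)\le1-e^{-u}\le u$ and $\phi\theta\ge1$,
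$$(1-K^2)\,\frac{\Delta^2}{\phi}\ \le\ \widetilde\Delta^2\ \le\ \frac{\Delta^2}{\phi}.\tag{4}$$
In particular $\widetilde\Delta$ also has the limit (3).

Let $\Delta_{s:t}$ and $\widetilde\Delta_{s:t}$ be the statistics computed on times $s,\dots,t$ against $F_0$, and let $N_{s:t}$ be the total count. For a window limit $L$ and a threshold $c>0$, set
$$W_t=\max_{\max\{t-L+1,1\}\le s\le t}\Delta_{s:t},\qquad \tau=\min\{t:W_t\ge c\},\qquad A_T=|\{t\le T:W_t\ge c\}|.$$
Define $\widetilde\tau$ and $\widetilde A_T$ in the same way from $\widetilde\Delta_{s:t}$.

### 3.3 Properties of the tests

We begin with the conditional bound. Let $\mathrm{kl}(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. For $r>0$ and $0<\epsilon\le1$, put
$$C(r,\epsilon)=\min_{0\le y\le1-\epsilon}\big\{\mathrm{kl}(y,q)+r\,\mathrm{kl}(y+\epsilon,q)\big\},\qquad q=y+\frac{r\epsilon}{1+r}.\tag{5}$$

**Theorem 1.** *Assume (2). For all $\alpha>0$, all $w$, all $n\ge1$ and all $0<\epsilon\le1$,*
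$$P(K^+\ge\epsilon\mid N=n)\le\exp\Big\{-2\,\frac{n(\alpha+1)}{n+\alpha}\,\epsilon^2\Big\}.\tag{6}$$
*The same probability is also at most $\exp\{-\alpha\,C(n/\alpha,\epsilon)\}$. Both bounds hold for $K$ after multiplication by $2$.*

Letting $\alpha\to\infty$ in (6) recovers the inequality of Massart and Reeve. The conditional law involves $\alpha$, however, and hence the sensitivity of the detector. In the Poisson model, conditioning on $N$ removes this nuisance parameter. Here we must also average over $N$, and that is where the transition appears.

**Theorem 2.** *Assume (2).*

*(a) For all $\alpha>0$, all $w$ and all $c>0$,*
$$P(\Delta\ge c)\le2\exp(-\kappa c^2).$$

*(b) For each fixed $\alpha$ and $w$ with $0<w_1<1$,*
$$\liminf_{c\to\infty}c^{-2}\log P(\Delta\ge c)\ge-\frac{\theta}{(1-w_1)^2}.$$

*(c) Let $P^*(c)$ be the supremum of $P(\Delta\ge c)$ over $\alpha$, $D$ and $w$. Then $c^{-2}\log P^*(c)\to-\kappa$ as $c\to\infty$. If $\phi\le\phi^*$, then $P^*(c)\sim2e^{-\kappa c^2}$.*

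*Consequently, $P(\Delta/\sqrt\phi\ge c)\le2e^{-2c^2}$ holds for all $\alpha$, $w$ and $c$ if and only if $\phi\le\phi^*$.*

Part (b) shows that the failure above $\phi^*$ is not confined to special detectors. If the first channel has small enough positive probability, then at every fixed sensitivity the nominal bound is eventually too small by a factor exponential in $c^2$. The proposed statistic has no such defect.

**Theorem 3.** *Assume (2). For all $\phi>1$, all $\alpha>0$, all $w$ and all $c>0$,*
$$P(\widetilde\Delta\ge c)\le2\exp(-2c^2).$$

These results give guarantees for both stopping rules. Write $d=\max_j|F_c(j)-F_0(j)|$.

**Corollary 4.** *Assume (1). If $T\le v$, then*
$$E(A_T)\le2TL\,e^{-\kappa c^2},\qquad E(\widetilde A_T)\le2TL\,e^{-2c^2}.$$
*If $v<t\le v+L$, then*
$$P(\tau\le t\mid\tau>v)\ge1-2e^{-\kappa c^2}-P\big(d\sqrt{N_{v+1:t}}<2c\big),$$
$$P(\widetilde\tau\le t\mid\widetilde\tau>v)\ge1-2e^{-2c^2}-P\big(\rho(d)\sqrt{N_{v+1:t}}<2c\big).$$

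Thus the proposed rule can use the Poisson threshold unchanged. For weak anomalies $\rho(d)\sim d/\sqrt\phi$, so its detection guarantee asks for about $\phi$ times as many counts as in the Poisson case. At the same false-alarm bound, the guarantee for $\tau$ asks for $2/\kappa$ times as many, which is close to $2\phi$ for large $\phi$.

## 4 Examples

### 4.1 Choosing a threshold

Take $T=1000$, $L=50$ and a tolerance of one expected false alarm, as in Madrid Padilla et al. (2016). The Poisson threshold is $\sqrt{\log(2TL)/2}\approx2.40$. Table 1 expresses each rule as a threshold on $\Delta$. The entries are evaluations of the formulas above.

| $\phi$ | Rescaled rule | Theorem 2 | Proposed, $N=100$ | Proposed, $N=500$ |
|---|---|---|---|---|
| 1.2 | 2.63 | 2.63 | 2.67 | 2.64 |
| 2 | 3.39 | 4.08 | 3.55 | 3.42 |
| 5 | 5.36 | 7.18 | 6.36 | 5.51 |

*Table 1: Thresholds on $\Delta$. Our results guarantee the rescaled rule only in the first row.*

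The correction matters mainly in windows with few counts. With 500 counts, the proposed thresholds are within three percent of the rescaled ones.

### 4.2 Conformal p-values

Suppose that $m$ calibration scores and $n$ test scores are exchangeable and have no ties. The conformal p-values of the test scores lie in $\{j/(m+1):1\le j\le m+1\}$, and their counts are uniform over the ways of writing $n$ as an ordered sum of $m+1$ nonnegative integers. This is the Dirichlet-multinomial law with $\alpha=D=m+1$ and equal $w_j$. By (6),
$$P(K^+\ge\epsilon)\le\exp\Big\{-2\,\frac{n(m+2)}{n+m+1}\,\epsilon^2\Big\}.$$
The bound of Gazin et al. (2024) has the smaller effective sample size $nm/(n+m)$, together with a prefactor that exceeds one and grows linearly in $\epsilon$.

### 4.3 Counts that are not negative binomial

No exponential bound can follow from the value of $\phi$ alone. Take two equally likely channels with $X_j=Y_j+bZ_j$, where the $Y_j$ and $Z_j$ are independent Poisson variables with means $(\mu-b\nu)/2$ and $\nu/2$. The choice $\nu=(\phi-1)\mu/\{b(b-1)\}$ gives variance-to-mean ratio $\phi$.

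Let $b=\lceil2c\sqrt\mu\rceil$ and $\mu\to\infty$, so that $\nu\to\nu_0=(\phi-1)/(4c^2)$. Given $Z_1+Z_2=1$, the statistic $\Delta=|X_1-X_2|/(2\sqrt N)$ converges in law to $|c+G/2|$, with $G$ standard normal. Hence $\liminf P(\Delta\ge c)\ge\nu_0e^{-\nu_0}/2$, which decays only like $c^{-2}$.

## 5 Discussion

For negative binomial counts, the windowed KS test keeps a finite-sample calibration that is free of the spectrum and of the detector's sensitivity. Simple rescaling provides it up to $\phi^*$, and the statistic $\widetilde\Delta$ provides it for all $\phi$. An upper bound on $\phi$ is enough, because $\kappa$ and $\rho(\epsilon)$ both decrease with $\phi$.

The results have limits. They require independent channels with a common dispersion, and Section 4.3 shows that some assumption beyond two moments is necessary. For $\phi>\phi^*$ we prove that the exponent in Theorem 2 is optimal, but not the prefactor. Corollary 4 uses a union bound over windows, and we do not claim that its factor $L$ is sharp. Finally, we have not tested the rules on field data.

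## References

Chan, K.-S., Li, J., Eichinger, W. and Bai, E. (2014). A distribution-free test for anomalous gamma-ray spectra. *Radiation Measurements* 63, 18–25.

Doumas, A. V. and Spektor, S. (2026). Kolmogorov-type maximal inequalities for independent and dependent negative binomial random variables. arXiv:2602.18184.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27, 642–669.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *Proceedings of AISTATS*.

Madrid Padilla, O. H., Athey, A., Reinhart, A. and Scott, J. G. (2016). Sequential nonparametric tests for a change in distribution: an application to detecting radiological anomalies. arXiv:1612.07867.

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* 22, no. 54.

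Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Philips, T. K. and Nelson, R. (1995). The moment bound is tighter than Chernoff's bound for positive tail probabilities. *Amer. Statist.* 49, 175–178.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

## Appendix A: Proofs of technical results

Channels with $w_j=0$ are empty and can be deleted. Reversing the order of the channels turns $\max_j\{F(j)-\hat F(j)\}$ into $K^+$. For the upper bounds it therefore suffices to treat $K^+$, without the factor $2$.

### Proof of Theorem 1

Condition on $N=n$. Write $y_j=F(j)$ and $S_j=X_1+\dots+X_j$. We may assume $\epsilon\le1-y_1$, since otherwise the event is empty.

The beta-binomial law $\mathrm{BB}(m;a,b)$ gives mass $\binom mk(a)_k(b)_{m-k}/(a+b)_m$ to $k$. For $0<y<1$, let $\Psi_y$ be the cumulant generating function of $\mathrm{BB}(n;\alpha y,\alpha(1-y))$, and let
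$$\Psi_y^*(s)=\sup_{\lambda\ge0}\{\lambda s-\Psi_y(\lambda)\}.$$
The theorem follows at once from the next two lemmas. The first says that the worst pointwise Chernoff bound already controls the maximum over channels.

**Lemma 5.** $\displaystyle P(K^+\ge\epsilon\mid N=n)\le\exp\Big\{-\inf_{y_1\le y\le1-\epsilon}\Psi_y^*\big(n(y+\epsilon)\big)\Big\}.$

*Proof.* **Step 1: a martingale.** For $a>0$ and $s,h\ge0$, let $R_h(a,s)=(a+h)_s/(a)_s$. Integrating $(\log\Gamma)''(z)=\int_0^\infty ue^{-zu}(1-e^{-u})^{-1}du$ twice gives
$$\log R_h(a,s)=\int_0^\infty e^{-au}(1-e^{-su})\,k_h(u)\,\frac{du}u,\qquad k_h(u)=\frac{1-e^{-hu}}{1-e^{-u}}.\tag{7}$$
In particular $R_h(a,s)$ is nondecreasing in $s$. By the Chu–Vandermonde identity,
$$E\,R_h(a,S)=R_h(a+b,m)\quad\text{if }S\sim\mathrm{BB}(m;a,b).\tag{8}$$
Given $S_{j+1},\dots,S_D$, the variable $S_j$ is $\mathrm{BB}(S_{j+1};\alpha y_j,\alpha w_{j+1})$. So $R_h(\alpha y_j,S_j)/R_h(\alpha,n)$, for $j=D,\dots,1$, is a nonnegative martingale starting at $1$. Put
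$$f(y,h)=\log R_h\big(\alpha y,n(y+\epsilon)\big)-\log R_h(\alpha,n),\qquad y\in[y_1,1-\epsilon],\ h\ge0 .$$
If $S_j\ge n(y_j+\epsilon)$, then $y_j\le1-\epsilon$ and the martingale is at least $e^{f(y_j,h)}$. Doob's inequality gives
$$P(K^+\ge\epsilon\mid N=n)\le\exp\{-\sup_h\min_yf(y,h)\}.\tag{9}$$

**Step 2: exchanging the extrema.** We have
$$(\log k_h)'(u)=\frac h{e^{hu}-1}-\frac1{e^u-1},\qquad(\log k_h)''(u)=\frac1{4\sinh^2(u/2)}-\frac{h^2}{4\sinh^2(hu/2)}.$$
Hence $k_h$ is nondecreasing for $h\le1$ and log-convex for $h\ge1$.

Say that a function has pattern $(-,+)$ if it is nonpositive before some point $u_0\in[0,\infty]$ and nonnegative after it. Its Laplace transform $\mathcal L(z)$ then has pattern $(+,-)$. Indeed $e^{zu_0}\mathcal L(z)$ is nonincreasing when $u_0$ is finite, and $\mathcal L\le0$ otherwise.

With $s=n(y+\epsilon)\le n$, formula (7) gives
$$\partial_hf=\int_0^\infty e^{-hu}\,\frac{e^{-\alpha yu}(1-e^{-su})-e^{-\alpha u}(1-e^{-nu})}{1-e^{-u}}\,du .$$
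The fraction has the sign of $e^{\alpha(1-y)u}k_{s/n}(nu)-1$, which increases in $u$. Thus $\partial_hf$ has pattern $(+,-)$, and $f$ is quasi-concave in $h$.

Differentiating (7) in $y$ and rescaling each of the two terms gives
$$-\partial_yf=\int_0^\infty e^{-yu}\Big\{k_h\Big(\frac u\alpha\Big)-e^{-n\epsilon u/(n+\alpha)}\,k_h\Big(\frac u{n+\alpha}\Big)\Big\}du .$$
For $h\le1$ the braces are nonnegative. For $h\ge1$ they have the sign of
$$\frac{n\epsilon}{n+\alpha}+\int_{1/(n+\alpha)}^{1/\alpha}(\log k_h)'(uz)\,dz,$$
which is nondecreasing in $u$. Thus $-\partial_yf$ has pattern $(+,-)$, and $f$ is quasi-convex in $y$.

Sion's (1958) theorem states that $\sup_h\min_yf=\min_y\sup_hf$ for a continuous function that is quasi-convex in $y$ on a compact convex set and quasi-concave in $h$ on a convex set. It therefore applies to (9).

**Step 3: comparison with the Chernoff bound.** Fix $y$ and $\lambda>0$. Put $a=\alpha y$, and let $\eta\sim\mathrm{NB}(a,1-e^{-\lambda})$. Since $(a)_hR_h(a,s)=(a+s)_h$, the binomial series gives
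$$E\,R_\eta(a,s)=e^{\lambda s}\qquad\text{for every real }s\ge0 .$$
Averaging this over $s\sim\mathrm{BB}(n;a,\alpha-a)$ and using (8) gives $E\,R_\eta(\alpha,n)=e^{\Psi_y(\lambda)}$. For $s=n(y+\epsilon)$, it follows that
$$e^{\lambda s}=E\big[e^{f(y,\eta)}R_\eta(\alpha,n)\big]\le e^{\sup_hf(y,h)}\,e^{\Psi_y(\lambda)} .$$
Also $f(y,0)=0$. Hence $\sup_hf(y,h)\ge\Psi_y^*(s)$. ∎

**Lemma 6.** *Let $0<y<x\le1$ and $q=(\alpha y+nx)/(\alpha+n)$. Then*
$$\Psi_y^*(nx)\ge\alpha\,\mathrm{kl}(y,q)+n\,\mathrm{kl}(x,q)\qquad\text{and}\qquad\Psi_y^*(nx)\ge2\,\frac{n(\alpha+1)}{n+\alpha}(x-y)^2 .$$

*Proof.* Let $S\sim\mathrm{BB}(n;a,b)$ with $a=\alpha y$ and $b=\alpha(1-y)$. The ratio of consecutive probabilities gives
$$E\big[S(n-S+b)e^{\lambda S}\big]=e^\lambda E\big[(n-S)(S+a)e^{\lambda S}\big].$$
Note that $S(n-S+b)-(n-S)(S+a)=\alpha(S-ny)$.

Parametrize $x\in(y,1)$ by $x=\Psi_y'(\lambda)/n$ with $\lambda>0$, and put
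$$\delta=x-q=\frac{\alpha(x-y)}{n+\alpha}\in(0,1).$$
Under the law tilted by $e^{\lambda S}$, the variable $S$ has mean $nx$ and variance $\Psi_y''(\lambda)$. The identity above becomes
$$\frac\delta{e^\lambda-1}=(1-x)q-\frac{\Psi_y''(\lambda)}{n(n+\alpha)}.\tag{10}$$

Dropping the last term gives $n\lambda\ge n\log\frac{x(1-q)}{q(1-x)}$. The left side is the derivative in $x$ of $\Psi_y^*(nx)$. The right side is the derivative of $\alpha\,\mathrm{kl}(y,q)+n\,\mathrm{kl}(x,q)$, because our $q$ minimizes this expression. Both functions vanish at $x=y$, so the first claim holds for $x<1$. It extends to $x=1$ because $\Psi_y^*$ is nondecreasing.

For the second claim, regard $\delta$ as a function of $\lambda$, with derivative $\delta'=\alpha\Psi_y''/\{n(n+\alpha)\}$. Since $(1-x)q\le(1-\delta)^2/4$, equation (10) yields
$$\frac{4\delta'}\alpha\le1+\delta^2-2\delta\coth u,\qquad u=\frac\lambda2 .\tag{11}$$
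We also have $u\coth u-1\ge\min\{u^2/4,\,u/2\}$. For $u\ge2$ this follows from $\coth u\ge1$. For $u\le2$ it follows because $(u\coth u-1)/u^2=\sum_{k\ge1}2/(u^2+k^2\pi^2)$ is decreasing.

Put $\beta=\alpha/(\alpha+1)$ and $\delta_0=\beta\lambda/4=\beta u/2$. Suppose that $\delta\ge\delta_0$ at some $\lambda>0$. Then $\delta_0\le\min\{u/2,1\}$, so
$$\delta_0^2\le\beta\min\{u^2/4,\,u/2\}\le\beta(u\coth u-1).$$
The right side of (11) decreases in $\delta$ on $[0,1]$. It is therefore at most $1+\delta_0^2-\beta u\coth u\le1-\beta$, which gives $\delta'\le\beta/4=\delta_0'$.

So $\delta-\delta_0$ starts at zero and has nonpositive derivative wherever it is nonnegative. Hence $\delta\le\delta_0$ for all $\lambda\ge0$. Integrating,
$$\Psi_y(\lambda)\le ny\lambda+\frac{n(n+\alpha)}{8(\alpha+1)}\lambda^2,$$
and optimizing over $\lambda$ proves the second claim. ∎

### Proof of Theorem 2

Let $H(r)=(1+r)\log(1+r)-r\log r$, with $H(0)=0$. Then $H'(r)=\log(1+1/r)$ is decreasing and convex. Define
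$$J(r)=r\theta+\log\phi-H(r),\qquad\Lambda(\lambda)=\sup_{r\ge0}\{\lambda r-J(r)\}.$$
Direct calculation gives $\Lambda(\lambda)=\log\frac{1-p}{1-pe^\lambda}$ for $\lambda<\theta$, and $\Lambda(\lambda)=\infty$ otherwise. Thus $Ee^{\lambda N}=e^{\alpha\Lambda(\lambda)}$, and $J\ge0$ because $\Lambda(0)=0$.

The next lemma lets us average over $N$ without losing a constant.

**Lemma 7.** *Let $g$ be a finite convex function on a half-line $I\subset(0,\infty)$, and suppose $g+J\ge z$ on $I$. Then*
$$E\big[e^{-\alpha g(N/\alpha)};\,N/\alpha\in I\big]\le e^{-\alpha z}.$$

*Proof.* The convex sets $\{(r,u):r\in I,\ u>g(r)\}$ and $\{(r,u):r\ge0,\ u\le z-J(r)\}$ are disjoint. A separating line cannot be vertical, since both projections contain $I$. So there are $b$ and $\lambda$ with $g(r)\ge b-\lambda r$ on $I$ and $b-\lambda r\ge z-J(r)$ for all $r\ge0$. The second inequality says $\Lambda(\lambda)\le b-z$. By the first, the expectation is at most $e^{-\alpha b+\alpha\Lambda(\lambda)}\le e^{-\alpha z}$. ∎

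We need two lower bounds for the function $C$ in (5).

**Lemma 8.** *Let $0<\epsilon\le1$, and put*
$$B(\epsilon)=(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)=\sum_{k\ge1}\frac{\epsilon^{2k}}{k(2k-1)}.$$

*(i) For all $r>0$, $\;C(r,\epsilon)\ge\dfrac{2r}{1+r}B(\epsilon)$.*

*(ii) For all $r\ge1$, $\;C(r,\epsilon)\ge H(r)-H(r-r\epsilon^2)$.*

*Proof.* Write $C_y(r)$ for the expression minimized in (5), and put $x=y+\epsilon$ and $\omega=r/(1+r)$.

(i) The quantity $C_y(r)$ is $\omega\epsilon^2$ times the second divided difference of $u\log u+(1-u)\log(1-u)$ at $y,q,x$. The Hermite–Genocchi formula gives
$$\frac{C_y(r)}\omega=\frac{\epsilon^2}2\,E\,\frac1{U(1-U)},\qquad U=y+\epsilon(\omega V_1+V_2),$$
where $(V_0,V_1,V_2)$ is uniform on the simplex. The right side is convex in $(y,\omega)$. It is unchanged by $(y,\omega)\mapsto(1-\epsilon-y,\,1-\omega)$, which replaces $U$ by $1-U$ in law. So it is smallest at $y=(1-\epsilon)/2$ and $\omega=1/2$, where it equals $2B(\epsilon)$.

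(ii) Equality holds when $\epsilon=1$. For $\epsilon<1$, fix $y$ and let $Q(r)=C_y(r)-H(r)+H(r-r\epsilon^2)$. Since $C_y'(r)=\mathrm{kl}(x,q)$,
$$Q''(r)=\frac{\epsilon^2}{1+r}\Big\{\frac1{r+r^2(1-\epsilon^2)}-\frac1{(1+r)^2q(1-q)}\Big\}.$$
For $r\ge1$,
$$(1+r)^2q(1-q)=r^2x(1-x)+r\{x(1-y)+y(1-x)\}+y(1-y)\le r+r^2(1-x+y),$$
and $1-x+y=1-\epsilon\le1-\epsilon^2$. So $Q$ is concave on $[1,\infty)$. It is bounded below by $\log(1-\epsilon^2)$, because $C_y\ge0$ and $H'(u)\le1/u$. Hence $Q$ is nondecreasing on $[1,\infty)$, and it remains to show $Q(1)\ge0$.

By (i), with $u=\epsilon^2$,
$$Q(1)\ge B(\sqrt u)-H(1)+H(1-u)=(1-\log2)\,u+\sum_{k\ge2}\Big\{\frac1{2k-1}-\frac{1-2^{1-k}}{k-1}\Big\}\frac{u^k}k .$$
Each brace is negative, so this function is concave in $u$. It vanishes at $u=0$, and at $u=1$ because $B(1)=H(1)=2\log2$. It is therefore nonnegative. ∎

**Part (a).** Put $\gamma=c^2/\alpha$ and $r=N/\alpha$. The event $\sqrt NK^+\ge c$ requires $r\ge\gamma$ and $K^+\ge\sqrt{\gamma/r}$. By Theorem 1 and Lemma 7, it suffices to find a convex $g$ on $[\gamma,\infty)$ with
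$$\kappa\gamma-J(r)\ \le\ g(r)\ \le\ C\big(r,\sqrt{\gamma/r}\big).\tag{12}$$
The function $g_0(r)=H(r)-H(r-\gamma)$ is convex. It always satisfies the left inequality, since
$$g_0(r)+J(r)=\theta\gamma+J(r-\gamma)\ge\kappa\gamma .\tag{13}$$
If $\gamma\ge1$, it also satisfies the right inequality by Lemma 8(ii), and we are done.

Suppose now that $\gamma<1$, and take
$$g(r)=\frac{2r}{1+r}B\big(\sqrt{\gamma/r}\big)=\sum_{k\ge1}\frac{2\gamma^k}{k(2k-1)\,r^{k-1}(1+r)} .$$
Every term is log-convex in $r$, so $g$ is convex. Lemma 8(i) gives the right inequality in (12). We check the left one in two ranges.

*The range $r\ge5/3$.* Since $H'$ is convex and decreasing,
$$g_0(r)\le\frac\gamma2\{H'(r-1)+H'(r)\}=-\frac\gamma2\log\Big(1-\frac2{1+r}\Big)\le\frac{2\gamma}{1+r}\le g(r).$$
Here we used $-\log(1-u)\le2u$ on $[0,3/4]$. Now apply (13).

*The range $r\le5/3$.* Put $b=\gamma/(1+r)<1$. We have $(1+r)/r\ge8/5$, and $2(8/5)^{k-1}\ge2k-1$ for all $k\ge2$. Therefore
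$$g(r)=\sum_{k\ge1}\frac{2b^k}{k(2k-1)}\Big(\frac{1+r}r\Big)^{k-1}\ge2b+\sum_{k\ge2}\frac{b^k}k=b-\log(1-b).$$
We claim that
$$b-\log(1-b)\ge\kappa b+\Lambda(\kappa b)\qquad(0\le b<1).\tag{14}$$
Both sides vanish at $0$. Their derivatives there are $2$ and $\kappa\phi$, and $\kappa\phi\le2$. Since $\kappa\le\theta$, the second derivative of the right side satisfies
$$\frac{\kappa^2}{4\sinh^2\{(\theta-\kappa b)/2\}}\le\frac{\kappa^2}{(\theta-\kappa b)^2}\le\frac1{(1-b)^2},$$
and the last expression is the second derivative of the left side. This proves (14). Finally, $\Lambda(\kappa b)\ge\kappa br-J(r)$, so $g(r)\ge\kappa b(1+r)-J(r)=\kappa\gamma-J(r)$.

**Part (b).** The event that $X_1=n$ and all other channels are empty has probability
$$\frac{(\alpha w_1)_n}{n!}\,p^n(1-p)^\alpha\ge\frac{\alpha w_1}n\,e^{-\theta n}(1-p)^\alpha .$$
On this event $\Delta\ge\sqrt n\,(1-w_1)$. Take $n=\lceil c^2/(1-w_1)^2\rceil$.

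**Part (c).** Apply (3) with $2^m$ equally likely channels, and then let $m\to\infty$. Kolmogorov's alternating series gives
$$P^*(c)\ge P\big(\sup|\mathbb B|>c/\sqrt\phi\big)\ge2e^{-2c^2/\phi}-2e^{-8c^2/\phi}.$$
Letting $w_1\downarrow0$ in (b) gives $\liminf c^{-2}\log P^*(c)\ge-\theta$. Together with (a), these bounds prove (c). The last sentence of the theorem follows from (a) and (c), since $\kappa=2/\phi$ exactly when $\phi\le\phi^*$. ∎

### Proof of Theorem 3

Put $z=2c^2/\alpha$ and $r=N/\alpha$. The event $\sqrt N\rho(K^+)\ge c$ requires
$$r>\frac z\theta\qquad\text{and}\qquad2(K^+)^2\ge-\phi\theta\log\Big(1-\frac z{\theta r}\Big).$$
By (6), weakened by replacing $\alpha+1$ with $\alpha$, its conditional probability given $N$ is at most $e^{-\alpha g(r)}$, where
$$g(r)=-\frac{\phi\theta r}{1+r}\log\Big(1-\frac z{\theta r}\Big).$$
This is a series in the functions $r^{1-k}/(1+r)$, $k\ge1$, with positive coefficients, so it is convex. By Lemma 7 it suffices to show that $g+J\ge z$ on $(z/\theta,\infty)$.

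Let $u=1-z/(\theta r)\in(0,1)$ and $\sigma=\phi/(1+r)$. Then
$$g(r)-z=\theta r\,(u-1-\sigma\log u).$$
This is nonnegative if $\sigma\ge1$, and then we are done because $J\ge0$. If $\sigma<1$, minimizing over $u$ shows that it is at least $-\theta r\,(1-\sigma+\sigma\log\sigma)$. Since $J(r)=(1+r)\,\mathrm{kl}(1-\sigma/\phi,\,p)$, it is enough to prove
$$Q(\sigma):=\mathrm{kl}(1-\sigma/\phi,\,p)-\theta(1-\sigma+\sigma\log\sigma)\ge0\qquad(0\le\sigma\le1).$$

We have $Q(0)=Q(1)=Q'(1)=0$ and
$$\sigma Q''(\sigma)=\frac1{\phi-\sigma}-\theta .$$
As $1/\phi<\theta<1/(\phi-1)$, there is a $\sigma_0\in(0,1)$ such that $Q$ is concave on $[0,\sigma_0]$ and convex on $[\sigma_0,1]$. On the second interval $Q$ lies above its tangent at $1$, so it is nonnegative. On the first it is concave and nonnegative at both ends. ∎

### Proof of Corollary 4

Up to time $T\le v$ there are at most $TL$ windows, and each satisfies (2) with distribution function $F_0$. The bounds on $E(A_T)$ and $E(\widetilde A_T)$ follow by summing Theorem 2(a) and Theorem 3 over them.

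For $v<t\le v+L$, the window $v+1,\dots,t$ is examined at time $t$. It is independent of the data up to time $v$, and it satisfies (2) with distribution function $F_c$. Let $N$ be its total count. Let $K_0$ and $K_c$ be the maximal distances of its empirical distribution function from $F_0$ and $F_c$. When $N\ge1$ we have $d\le K_0+K_c$, so
$$\Delta_{v+1:t}\ge d\sqrt N-\sqrt NK_c .$$
An alarm is therefore raised by time $t$ unless $\sqrt NK_c\ge c$ or $d\sqrt N<2c$. Theorem 2(a) bounds the probability of the first event by $2e^{-\kappa c^2}$.

The function $\rho$ is increasing and $\rho(\epsilon)/\epsilon$ is nonincreasing, so $\rho$ is subadditive. Hence $\rho(d)\le\rho(K_0)+\rho(K_c)$, and the same argument with Theorem 3 gives the bound for $\widetilde\tau$. ∎
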